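# Minimax Estimation of Gradient-Induced Trajectories in Functional Additive Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A functional gradient indicates how a predictor curve should change for a scalar response to increase. We ask how accurately one can estimate the curve that is reached by following the gradient of a functional additive regression for a bounded time, either in $N$ equal steps or continuously. We determine the local minimax risk up to constants, uniformly in $N$. The setting is that of completely observed curves with independent principal components, unknown eigenfunctions and polynomially spaced eigenvalues. The additive components have $s\ge3$ derivatives with known, sufficiently rapidly decreasing bounds, and steps are short enough not to overshoot.

Following the gradient can be easier than estimating it. If the model has finitely many components and none is stationary at the starting curve, taking $N$ steps is worth an $N$-fold increase of the sample size $n$, up to $N=n^{1/(2s)}$. Beyond this point the errors of successive steps cancel, until the rate $n^{-s/(2s+1)}$ for the components themselves is reached. For $s=3$, the rate improves from $n^{-2/7}$ to $n^{-3/7}$. A smaller gain, whose exponent we find, can persist with infinitely many components. One stationary component, or a small departure from additivity, removes the gain.

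*Some key words:* Additive model; Functional data analysis; Gradient flow; Integral curve; Local minimax risk; Phase transition.

## 1. INTRODUCTION

When a scalar outcome depends on a random curve, the gradient of the regression operator describes the change of shape that is most strongly rewarded. Such changes are of interest for function-valued traits under selection (Kirkpatrick & Heckman, 1989). Hall et al. (2009) estimated functional derivatives without structural assumptions. Müller & Yao (2010) used a model that is additive in the functional principal components (Müller & Yao, 2008), which reduces the task to one-dimensional differentiation. They interpreted the estimated field through gradient-induced trajectories, obtained by moving a test curve one step along the gradient.

A single step has the statistical accuracy of a derivative. The limit theorem of Müller & Yao (2010) gives the rate $n^{-2/7}$ for each component with three derivatives, and this is the optimal rate for a derivative at a point (Stone, 1980). However, gradual change is better described by many short steps, with the direction updated after each one. Every step then introduces a new estimation error and is taken from a position that is already in error. The usual stability bound says that the final error is at most a multiple of the uniform error of the field. We ask what its actual order is, and how it depends on the number of steps.

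The closest earlier work concerns integral curves in finite dimensions. Genovese et al. (2009) and Arias-Castro et al. (2016) studied gradient lines of a density, and the latter controlled them through uniform errors of the estimated density and its gradient. Koltchinskii et al. (2007) showed that integration along a noisy vector field reduces the variance of a kernel estimator by one power of the bandwidth. Sakhanenko (2010) gave lower bounds for that problem, and Qiao & Polonik (2016) found the same reduction for eigenvector fields of a density Hessian. These limit theorems are for continuous time and velocities bounded away from zero, and the bias keeps its order. We borrow from them the reduction of the path error to errors summed along the true path. Integration by parts, which also plays a role below, is familiar from average derivative estimation (Härdle & Stoker, 1989).

Theorem 1 gives matching upper and lower bounds for each number of steps, in infinite dimensions and with no lower bound on the velocity. Averaging of errors along the path accounts only for the first of three regimes. In an additive model the errors also telescope, so that the variance can fall by two powers of the bandwidth and the bias by one. To our knowledge, neither this gain for additive gradient fields nor the dependence of the optimal rate on the number of steps has been established before. We assume complete curves and known smoothness bounds throughout.

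## 2. ADDITIVE MODELING OF GRADIENT-INDUCED TRAJECTORIES

### 2.1. Preliminary considerations

Let $X$ be a random element of $L^2(\mathcal T)$ with mean $\mu$ and covariance operator $G$. The eigenvalues of $G$ are $\lambda_1>\lambda_2>\cdots$, and its eigenfunctions $\phi_k$ form an orthonormal basis. Write $\xi_{xk}=\langle x-\mu,\phi_k\rangle$ for the scores of a curve $x$, and let $Y=\Omega(X)+\varepsilon$.

For a starting curve $x$, a duration $\rho>0$ and a number of steps $N$, define

$$x_0=x,\qquad x_{j+1}=x_j+\frac{\rho}{N}\nabla\Omega(x_j)\quad(j=0,\dots,N-1).\tag{1}$$

Our target is the endpoint $x_N$. The case $N=1$ is the gradient-induced trajectory of Müller & Yao (2010). For $N=\infty$, the target is the solution at time $\rho$ of $\dot y=\nabla\Omega(y)$, $y(0)=x$.

In a functional linear model the gradient is constant and all these targets coincide. The number of steps matters only for nonlinear operators.

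### 2.2. Trajectories for nonlinear functional regression

In the functional additive model,

$$\Omega(x)=\mu_Y+\sum_{k=1}^\infty f_k(\xi_{xk}),\qquad \nabla\Omega(x)=\sum_{k=1}^\infty f_k'(\xi_{xk})\phi_k .$$

We take $\lambda_k\asymp k^{-\alpha}$, where $\asymp$ denotes equality up to constant factors, and measure the $k$th score in units of $\nu_k=k^{-\alpha/2}$. Put

$$Z_k=\xi_{Xk}/\nu_k,\qquad g_k(z)=f_k(\nu_kz),\qquad \tau_k=\rho/\nu_k^2 .$$

For an integer $s\ge3$ and a nonnegative sequence $a=(a_k)$, let $\mathcal F(a)$ consist of the additive operators with $g_k\in C^s(\mathbb R)$ and

$$|g_k(0)|\le a_k,\qquad \sup_z|g_k^{(r)}(z)|\le a_k\quad(r=1,\dots,s;\ k\ge1).$$

Recursion (1) separates into

$$z_{k0}=\xi_{xk}/\nu_k,\qquad z_{k,j+1}=z_{kj}+\frac{\tau_k}{N}g_k'(z_{kj}),\tag{2}$$

and $x_N=x+\sum_k\nu_kD_k\phi_k$, where $D_k=z_{kN}-z_{k0}$.

To see why a gain is plausible, consider one coordinate in continuous time, moving from $z_0$ to $z_\tau$ with $g'\ne0$. Then $\int_{z_0}^{z_\tau}dz/g'(z)=\tau$. If $g$ is perturbed by $\delta$, the first variation of $z_\tau$ is

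$$g'(z_\tau)\int_{z_0}^{z_\tau}\frac{\delta'}{(g')^2}=g'(z_\tau)\left\{\Big[\frac{\delta}{(g')^2}\Big]_{z_0}^{z_\tau}+2\int_{z_0}^{z_\tau}\frac{\delta\, g''}{(g')^3}\right\}.$$

The right side does not involve $\delta'$. This calculation is only motivation. It does not cover finitely many steps, and it degenerates when $g'$ is small, as it necessarily is for large $k$.

## 3. ESTIMATION AND ASYMPTOTICS

We observe independent copies of $(X,Y)$ and, to simplify notation, write their number as $2n$. Define

$$h_k=\min\{1,(na_k^2)^{-1/(2s+1)}\},\qquad u_k=h_kN^{-1/(2s+1)},$$

with $h_k=1$ if $a_k=0$. These are the usual bandwidths for sample sizes $n$ and $nN$. Call component $k$ active if $na_k^2\ge1$.

From the first half of the sample, compute the sample mean $\hat\mu$, the sample covariance $\hat G$ and its orthonormal eigenfunctions $\hat\phi_k$. For the second half, put $\hat Z_{ik}=\langle X_i-\hat\mu,\hat\phi_k\rangle/\nu_k$, and let $\hat z_{k0}=\langle x-\hat\mu,\hat\phi_k\rangle/\nu_k$. For active $k$, let $\hat g_{k,b}(z)$ be the intercept of the polynomial that minimizes

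$$\sum_{i=1}^n\kappa\Big(\frac{\hat Z_{ik}-z}{b}\Big)\Big\{Y_i-\sum_{r=0}^{s-1}\beta_r(\hat Z_{ik}-z)^r\Big\}^2 .$$

The kernel $\kappa$ is symmetric, infinitely differentiable, positive on $(-1,1)$ and zero elsewhere. We estimate $g_k'$ by differentiating $\hat g_{k,b}$, rather than by the fitted slope, so that the estimated field is exactly the derivative of a function estimate.

The bandwidth depends on whether the estimated step is longer than $u_k$:

$$b_k=\begin{cases}u_k,& N<\infty\ \text{ and }\ \tau_k|\hat g_{k,h_k}'(\hat z_{k0})|/N\ge u_k,\\ h_k,&\text{otherwise}.\end{cases}\tag{3}$$

Run (2), or the differential equation if $N=\infty$, from $\hat z_{k0}$ with $\hat g_{k,b_k}'$ in place of $g_k'$. Let $\hat D_k$ be the resulting displacement, truncated to $[-\tau_ka_k,\tau_ka_k]$, and set $\hat D_k=0$ if any of these operations is undefined. The estimator is

$$\hat x_N=x+\sum_{k\text{ active}}\nu_k\hat D_k\hat\phi_k .\tag{4}$$

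Its risk is governed by the distance that each score travels, as compared with its bandwidth. Let $v_k=|g_k'(z_{k0})|$ and $d_k=\max(\tau_kv_k,h_k)$, and define

$$\zeta_k=\frac{h_k^s}{d_k}+\Big\{\min\Big(u_k,\frac{d_k}{N}\Big)\Big\}^{s-1},\qquad R_{n,N}(\Omega)=\rho^2\sum_{k=1}^\infty\frac{a_k^2}{\nu_k^2}\,\zeta_k^2 .\tag{5}$$

The second term of $\zeta_k$ is zero for $N=\infty$.

For $\Omega\in\mathcal F(a/2)$, let $\mathcal N(\Omega)\subset\mathcal F(a)$ be the set of operators with components $g_k+\Psi_k$, where $\sup_z|\Psi_k^{(r)}(z)|\le a_kh_k^{s-r}/2$ for $r=0,\dots,s$.

**THEOREM 1.** *Under assumptions (A1)–(A4) in the Appendix, there are positive constants $c$ and $C$, not depending on $n$, $N\in\{1,2,\dots,\infty\}$, $\rho$, $x$ or $\Omega$, such that for every $\Omega\in\mathcal F(a)$,*

$$E\|\hat x_N-x_N\|^2\le CR_{n,N}(\Omega),\tag{6}$$

*and for every $\Omega\in\mathcal F(a/2)$,*

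$$\inf_{\tilde x}\ \sup_{\Omega^*\in\mathcal N(\Omega)}E_{\Omega^*}\|\tilde x-x_N(\Omega^*)\|^2\ge cR_{n,N}(\Omega).\tag{7}$$

*The infimum is over all estimators, including those that know the law of $X$. Moreover, $R_{n,N}(\Omega^*)\asymp R_{n,N}(\Omega)$ uniformly on $\mathcal N(\Omega)$, so the minimax risk over $\mathcal N(\Omega)$ has exact order $R_{n,N}(\Omega)$.*

Thus (4) adapts to the unknown speeds $v_k$ and to the unknown eigenfunctions at no cost in rate. For $N=1$ one has $\zeta_k\asymp h_k^{s-1}$, and (5) is the risk for the gradient itself, multiplied by $\rho^2$. The lower bound also applies to discrete noisy measurements of the curves, which carry less information. We do not prove an upper bound for such data.

## 4. RATES FOR FINITE AND INFINITE EXPANSIONS

In both corollaries, (A1)–(A4) hold, and $\rho$, $x$, $a$ and $\Omega\in\mathcal F(a/2)$ are fixed.

**COROLLARY 1.** *Let $a_k>0$ for $k\le K$ and $a_k=0$ for $k>K$. If $f_k'(\xi_{xk})\ne0$ for all $k\le K$, then*

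$$R_{n,N}^{1/2}\asymp\begin{cases}(nN)^{-(s-1)/(2s+1)},& N\le n^{1/(2s)},\\ N^{-(s-1)},& n^{1/(2s)}\le N\le n^{s/\{(s-1)(2s+1)\}},\\ n^{-s/(2s+1)},& N\ge n^{s/\{(s-1)(2s+1)\}}.\end{cases}$$

*If $f_k'(\xi_{xk})=0$ for some $k\le K$, then $R_{n,N}^{1/2}\asymp n^{-(s-1)/(2s+1)}$ for all $N$.*

In the first regime the steps use essentially separate parts of the sample, and their errors average. In the second they cancel, except for oscillations of $g_k$ on the scale of one step. In the third only the error in the level of $g_k$ remains.

With infinitely many components, some scores always move by less than one bandwidth, and this limits the gain.

**COROLLARY 2.** *Let $v_k\asymp a_k\asymp k^{-\beta}$ with $\beta>(\alpha+1)(2s+1)/6$, an inequality that follows from (A3) when $s=3$. Then $R_{n,1}\asymp n^{-2(s-1)/(2s+1)}$, whereas*

$$R_{n,\infty}\asymp n^{-\gamma},\qquad \gamma=\frac{2s\beta-(2s-1)\alpha-1}{(2s+3)\beta-(2s+1)\alpha}.$$

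*Here $2(s-1)/(2s+1)<\gamma<2s/(2s+3)$, and $\gamma\to2s/(2s+3)$ as $\beta\to\infty$.*

The finite-dimensional exponent $2s/(2s+1)$ is therefore not recovered even as the polynomial decay of the components becomes arbitrarily fast.

The gain also depends on additivity. Consider a linear operator with slope $c_1\phi_1+c_2\phi_2$, where $c_1c_2\ne0$. Within the two-component additive model, Corollary 1 applies to it. Once an interaction is allowed, the improvement disappears.

**PROPOSITION 1.** *Assume (A1) and (A2), fix $x$ and $\rho$, let $\Omega_0$ be this linear operator, and put $h=n^{-1/(2s+1)}$. There is an operator $\Omega_1$, depending only on the first two scores, such that the partial derivatives of $\Omega_1-\Omega_0$ of each order $r\le s$ are bounded by $h^{s-r}$, and for all $N$*

$$\inf_{\tilde x}\max_{\Omega\in\{\Omega_0,\Omega_1\}}E_\Omega\|\tilde x-x_N(\Omega)\|^2\ge c\,n^{-2(s-1)/(2s+1)} .$$

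## 5. IMPLICATIONS FOR TRAJECTORIES OF FERTILITY

The medfly analysis of Müller & Yao (2010) uses two components and local quadratic smoothing, corresponding to $K=2$ and $s=3$. It finds that lifetime fertility increases with the first score and decreases with the second, which is the sign pattern needed in the first part of Corollary 1. Under our assumptions, the one-step shape changes displayed there have the optimal rate $n^{-2/7}$. The shapes reached in $N$ steps have rate $(nN)^{-2/7}$ up to $N=n^{1/6}$, then $N^{-2}$ up to $N=n^{3/14}$, and $n^{-3/7}$ thereafter.

The targets for different $N$ are different curves, so repeated steps do not improve the estimate of a given arrow in the gradient field. They describe a more gradual change of shape, which can be estimated more precisely. The bandwidth (3) is not monotone in $N$: it decreases from order $n^{-1/7}$ to order $n^{-1/6}$, and then returns to $n^{-1/7}$. These are statements about orders of magnitude. We have not reanalyzed the data or checked the assumptions for them.

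## APPENDIX

### A1. Notations and assumptions

(A1) For some $\alpha>1$, $\lambda_k\le C_0k^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge C_0^{-1}k^{-\alpha-1}$ for all $k$.

(A2) The $Z_k$ are independent, with $\sup_kE|Z_k|^q<\infty$ for every $q$. Their densities $p_k$ and the first $s+1$ derivatives of $p_k$ are bounded uniformly in $k$, and $\inf_k\inf_{|z|\le M}p_k(z)>0$ for every $M$. The error $\varepsilon$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $X$.

(A3) $0\le a_k\le C_0k^{-\beta}$ for some $\beta>1+3\alpha/2$.

(A4) $|\xi_{xk}|\le B\nu_k$ and $\tau_ka_k\le N/2$ for all $k$, and $0<\rho\le\rho_0$.

Gaussian processes that satisfy (A1) have scores as in (A2). Normality of $\varepsilon$ is needed only for the lower bounds; for (6), mean zero and finite moments suffice. Under (A3), $\Omega$ is well defined and has a Lipschitz gradient.

Generic constants $c,C>0$ depend only on $s$, $\kappa$, the constants in the assumptions and, where relevant, a moment order $q$. By (A3) and (A4), $\tau_ka_k\le A$ for such a constant $A$. Let $I=[-B',B']$, with $B'=B+2A+s+1$, and $I^+=[-B'-1,B'+1]$.

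For a random element $U$ of a Hilbert space, write $\|U\|_q=(E\|U\|^q)^{1/q}$. We use the Marcinkiewicz–Zygmund inequality $\|\sum U_i\|_q\le C(\sum\|U_i\|_q^2)^{1/2}$ for independent centered $U_i$ and $q\ge2$.

When $k$ is fixed, we omit it from the notation. For finite $N$, put $\eta=\tau/N$ and $\ell=\eta v$, continue (2) beyond $j=N$, and let $\ell_j=z_{j+1}-z_j$. Since $|g''|\le a$,

$$|\ell_{j+1}-\ell_j|\le\eta a|\ell_j|,\qquad \eta a\le\min(1/2,A/N).$$

Hence the steps have a common sign, and

$$c\ell\le|\ell_j|\le C\ell,\qquad z_j\in I\qquad(0\le j\le N+s).\tag{8}$$

We will also use $\zeta\ge ch^s$, which holds because $d\le\max(A,1)$.

### A2. Proof of Theorem 1

The first lemma expresses the cancellation along a discrete path.

**LEMMA 1.** *If $v>0$, then for every $\psi\in C^s(I)$ and $m\le N$,*

$$\Big|\eta\sum_{j<m}\psi'(z_j)\Big|\le C\Big(v^{-1}\sup_I|\psi|+\tau\ell^{s-1}\sup_I|\psi^{(s)}|\Big).$$

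*Proof.* Let $P_j$ be the polynomial of degree at most $s-1$ that interpolates $\psi$ at $z_j,\dots,z_{j+s-1}$. By the interpolation error formula and (8),

$$|\psi'(z_j)-P_j'(z_j)|\le C\ell^{s-1}\sup_I|\psi^{(s)}| .$$

This accounts for the second term.

For a vector $t$ of $s$ distinct nodes, let $\pi_i(t)$ be the derivative at zero of the $i$th Lagrange basis polynomial, so that $\sum_i\pi_i(t)=0$. With $t_j=\{(z_{j+i}-z_j)/\ell_j\}_{i=0}^{s-1}$ and $w_j=1/g'(z_j)$,

$$\eta P_j'(z_j)=w_j\sum_{i=0}^{s-1}\pi_i(t_j)\psi(z_{j+i}).$$

The gaps of $t_j$ lie in $[2^{-s},2^s]$, and $t_j=t^0+O(\eta a)$, where $t^0=(0,\dots,s-1)$. The functions $\pi_i$ are Lipschitz on this set of node vectors. Also $|w_j|\le C/v$ and $w_{j+i}=w_j\{1+O(\eta a)\}$. Therefore

$$w_j\pi_i(t_j)=\pi_i(t^0)w_{j+i}+O(\eta a/v).$$

Since $m\eta a\le A$, the remainders contribute at most $Cv^{-1}\sup_I|\psi|$ to the sum over $j<m$. The main part is

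$$\sum_{i=0}^{s-1}\pi_i(t^0)\sum_{j<m}w_{j+i}\psi(z_{j+i}).$$

Each inner sum differs from that for $i=0$ in at most $2i$ terms. As $\sum_i\pi_i(t^0)=0$, the main part is also at most $Cv^{-1}\sup_I|\psi|$ in absolute value. ∎

Estimator (4) does not depend on the sign of $\hat\phi_k$, so we take $\langle\hat\phi_k,\phi_k\rangle\ge0$. Let $E_*$ denote expectation given the first half of the sample, and let $\tilde g(z)=E_*(Y\mid\hat Z=z)$ for an observation from the second half.

**LEMMA 2.** *Let $k$ be active. There are an event $\mathcal A_1$ and a variable $\Lambda$, both determined by the first half of the sample, with $\mathrm{pr}(\mathcal A_1^c)\le C/n$ and $\|\Lambda1_{\mathcal A_1}\|_q\le C$ for every $q$, such that the following hold on $\mathcal A_1$. The conditional density of $\hat Z$ lies between $c$ and $C$ on $I^+$, and $E_*\{|Y-\tilde g(z)|^q\mid\hat Z=z\}\le C$ there. Furthermore, $|\hat z_0-z_0|\le1$ and*

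$$a|\hat z_0-z_0|+\max_{r=1,2}\sup_{I^+}|\tilde g^{(r)}-g^{(r)}|\le\Lambda n^{-1/2},\qquad \sup_{I^+}|\tilde g^{(s)}|\le\Lambda a.\tag{9}$$

*Proof.* Let $\Delta=\hat G-G$, equipped with the Hilbert–Schmidt norm. The Marcinkiewicz–Zygmund inequality gives

$$\|\Delta\|_q+\|\hat\mu-\mu\|_q\le Cn^{-1/2},\qquad \|\Delta\phi_j\|_q\le Cn^{-1/2}\nu_j,\qquad \|\langle\Delta\phi_k,\phi_j\rangle\|_q\le Cn^{-1/2}\nu_j\nu_k .$$

By Lemmas 4.2 and 4.3 of Bosq (2000) and (A1),

$$|\hat\lambda_k-\lambda_k|\le\|\Delta\|,\qquad \|\hat\phi_k-\phi_k\|\le Ck^{\alpha+1}\|\Delta\|.\tag{10}$$

Put $\theta=k^{1+3\alpha/2}(\|\Delta\|+\|\hat\mu-\mu\|)$, and let $\mathcal A_1=\{\theta\le\theta_0\}$ for a small constant $\theta_0$. Assumption (A3) gives $\|a\theta\|_q\le Cn^{-1/2}$. Since $k$ is active, $k\le Cn^{1/(2\beta)}$, so $\|\theta\|_q$ is bounded by a multiple of a fixed negative power of $n$. Markov's inequality with large $q$ yields $\mathrm{pr}(\mathcal A_1^c)\le C/n$. Also $|\hat z_0-z_0|\le C\theta$, because $\|x-\mu\|\le C$.

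Define $\omega_j=\nu_j\langle\hat\phi_k,\phi_j\rangle/\nu_k$. On $\mathcal A_1$, for $j\ne k$, we have $|\hat\lambda_k-\lambda_j|\ge|\lambda_k-\lambda_j|/2\ge cj^{-\alpha-1}$. As in Hall & Horowitz (2007), we use the identity $(\hat\lambda_k-\lambda_j)\langle\hat\phi_k,\phi_j\rangle=\langle\Delta\hat\phi_k,\phi_j\rangle$. Together with $\|\hat\phi_k-\phi_k\|\le C\nu_k\theta$, it gives

$$|\omega_j|\le C\frac{\nu_j}{\nu_k}j^{\alpha+1}\big(|\langle\Delta\phi_k,\phi_j\rangle|+\nu_k\|\Delta\phi_j\|\big).$$

Thus $\|\omega_j1_{\mathcal A_1}\|_q\le Cjn^{-1/2}$. Because $\sum ja_j\le C$, the variable $\chi=\sum_{j\ne k}a_j|\omega_j|$ satisfies $\|\chi1_{\mathcal A_1}\|_q\le Cn^{-1/2}$.

Now work on $\mathcal A_1$, conditionally on the first half of the sample. Write $\hat Z=\omega_kZ_k+W$. Here $W$ is independent of $Z_k$, $|\omega_k-1|\le C\theta$ and $|W|\le C\theta(1+\|X-\mu\|)$. For $z\in I^+$, put $V=(z-W)/\omega_k$, so that $E_*|V-z|\le C\theta$. The density of $\hat Z$ at $z$ is $E_*p(V)/\omega_k$, which lies between $c$ and $C$ if $\theta_0$ is small.

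With $T=\sum_{j\ne k}g_j(Z_j)$, the conditional $q$th absolute moment of $Y-\mu_Y$ given $\hat Z=z$ is

$$E_*\{|g(V)+T+\varepsilon|^qp(V)\}/E_*p(V)\le C .$$

Similarly,

$$\tilde g(z)-g(z)-\mu_Y-ET=\frac{E_*[\{g(V)-g(z)\}p(V)]+\sum_{j\ne k}\mathrm{cov}_*\{g_j(Z_j),p(V)\}}{E_*p(V)} .$$

The denominator is bounded below and has bounded derivatives up to order $s$. For $i\le s-1$,

$$|\omega_k^{-i}g^{(i)}(V)-g^{(i)}(z)|\le Ca(|V-z|+\theta).$$

By Leibniz's rule, the derivatives of the first term in the numerator are therefore $O(a\theta)$ up to order $s-1$, and $O(a)$ at order $s$.

For the covariances, replace $Z_j$ by an independent copy $Z_j'$, which changes $V$ to $V'$. For $r\le s$,

$$|\mathrm{cov}_*\{g_j(Z_j),p^{(r)}(V)\}|=\tfrac12\big|E_*[\{g_j(Z_j)-g_j(Z_j')\}\{p^{(r)}(V)-p^{(r)}(V')\}]\big|\le Ca_j|\omega_j| .$$

Since $s\ge3$ and $n^{-1/2}\le a$, (9) follows with $\Lambda=C\{1+n^{1/2}(a\theta+\chi)\}$. ∎

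*Proof of (6).* Fix an active $k$ and a finite $N$. Then

$$n^{-1/2}=ah^{s+1/2}=a(Nu)^{1/2}u^s .$$

In particular, $n^{-1}\le Ch^{2s}$ and $n^{-1/2}\le Ca\zeta$. Call the choice $b=u$ admissible if $\ell\ge u/2$, and the choice $b=h$ admissible if $\ell\le2u$. We analyze $b=h$ in all cases, and $b=u$ only when it is admissible, in which case $Nu\le2A$. For these bandwidths,

$$n^{-1/2}\le Cab^s,\qquad\text{and hence}\qquad b\ge cn^{-1/(2s)}.\tag{11}$$

*Step 1: the smoother.* Partition $I^+$ into equal cells of length between $b/(8s)$ and $b/(4s)$. Let $\mathcal A$ be the event that $\mathcal A_1$ occurs and, for each bandwidth under consideration, every cell contains between $cnb$ and $Cnb$ of the $\hat Z_i$. By Lemma 2, Chernoff's bound and (11), $\mathrm{pr}(\mathcal A^c)\le C/n$.

For $z\in I$, the interval $[z-b/2,z+b/2]$ contains $s$ pairwise nonadjacent cells. Vandermonde matrices with separated nodes are uniformly invertible. Hence on $\mathcal A$ the local design matrix, in the variable $(\hat Z_i-z)/b$ and divided by $nb$, has smallest eigenvalue at least $c$. Its $r$th derivative in $z$ is $O(b^{-r})$. Consequently $\hat g_b(z)=\sum_iL_i(z)Y_i$, with

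$$|L_i^{(r)}(z)|\le Cn^{-1}b^{-r-1}1(|\hat Z_i-z|\le b)\qquad(0\le r\le s).\tag{12}$$

These weights reproduce polynomials of degree less than $s$, and their derivatives reproduce the derivatives of such polynomials.

Let $\delta=\hat g_b-\tilde g=\delta_1+\delta_2$, where $\delta_2=\sum_iL_i\{Y_i-\tilde g(\hat Z_i)\}$. Taylor expansion at $z$, with (9) and (12), gives

$$|\delta_1^{(r)}(z)|\le C\Lambda ab^{s-r}\qquad(0\le r\le s).\tag{13}$$

Given the first half of the sample and the $\hat Z_i$, the summands of $\delta_2$ are independent and centered. Hence

$$\sup_{z\in I}\|\delta^{(r)}(z)1_{\mathcal A}\|_q\le C\{ab^{s-r}+(nb^{2r+1})^{-1/2}\}\qquad(0\le r\le s).\tag{14}$$

The right side is at most $Cah^{s-r}$ if $b=h$. By (11), it is at most $Cab^{s-r-1/2}$ for either bandwidth.

Apply the elementary inequality

$$\sup_I|\psi|^q\le C\int_I(b^{-1}|\psi|^q+b^{q-1}|\psi'|^q)$$

to $\psi=\delta'$ and $\psi=\delta''$. Since $s\ge3$,

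$$E\big(\sup_I|\delta^{(r)}|^q1_{\mathcal A}\big)\le Ca^qb^{q/2-1}\qquad(r=1,2).$$

Let $\mathcal B$ be the part of $\mathcal A$ on which $\sup_I|\hat g_b^{(r)}-g^{(r)}|\le a$ for $r=1,2$ and the bandwidths under consideration. The last display, (9) and Markov's inequality with $q=4s+2$ give $\mathrm{pr}(\mathcal B^c)\le Ch^{2s}$.

*Step 2: the bandwidth.* On $\mathcal B$ we have $|\hat g_h''|\le2a$. Thus (9) and (14) imply

$$\|\{\hat g_h'(\hat z_0)-g'(z_0)\}1_{\mathcal B}\|_q\le Cah^{s-1}.$$

Rule (3) can make an inadmissible choice only if $\tau|\hat g_h'(\hat z_0)-g'(z_0)|\ge Nu/2$. Since $Nu\ge h$ and $\tau a\le A$, the probability that this happens on $\mathcal B$ is at most $Ch^{q(s-2)}\le Ch^{2s}$, for $q=2s$.

Both $\hat D$ and $D$ lie in $[-\tau a,\tau a]$. The event $\mathcal B^c$ and inadmissible choices therefore contribute at most $C(\tau a)^2h^{2s}\le C(\tau a\zeta)^2$ to $E(\hat D-D)^2$. It remains to treat each admissible bandwidth on $\mathcal B$.

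*Step 3: errors summed along the true path.* Put $S_m=\eta\sum_{j<m}(\hat g_b'-g')(z_j)$. We show that

$$\max_{m\le N}\|S_m1_{\mathcal A}\|_2\le C\tau a\zeta .\tag{15}$$

By (9), the contribution of $\tilde g-g$ is at most $C\tau n^{-1/2}\le C\tau a\zeta$. It therefore suffices to bound $\eta\sum_{j<m}\delta'(z_j)$.

Suppose $b=u$. Then $d/N\ge\ell\ge u/2$, so $u^{s-1}\le C\zeta$. By (13), $\delta_1$ contributes at most $C\tau au^{s-1}$. By (8), each $\hat Z_i$ is within distance $u$ of a bounded number of the $z_j$. The conditional variance contributed by $\delta_2$ is thus at most

$$C\eta^2\sum_{j<N}\sum_iL_i'(z_j)^2\le\frac{C\tau^2}{Nnu^3}=C(\tau au^{s-1})^2 .$$

Suppose $b=h$ and $\tau v\le h$. Then $d=h$, and (14) directly gives the bound $C\tau ah^{s-1}\le C\tau a\zeta$.

Finally, suppose $b=h$ and $\tau v>h$. Then $d=\tau v$ and $\ell=d/N\le2u$. Apply Lemma 1 to $\psi(z)=E\{U1_{\mathcal A}\delta(z)\}$, where $U$ is any random variable with $\|U\|_2=1$. By (14), $|\psi|\le Cah^s$ and $|\psi^{(s)}|\le Ca$. Taking the supremum over $U$ gives the bound

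$$C(ah^s/v+\tau a\ell^{s-1})\le C\tau a\zeta .$$

This proves (15).

*Step 4: propagation.* On $\mathcal B$, $|\hat g_b'|\le2a$ on $I$, so the estimated path stays in $I$, where also $|\hat g_b''|\le2a$. The errors $e_j=(\hat z_j-\hat z_0)-(z_j-z_0)$ therefore satisfy

$$|e_m|\le|S_m|+2\tau a|\hat z_0-z_0|+2\eta a\sum_{j<m}|e_j| .$$

Take $L^2$ norms on $\mathcal B$. The discrete Gronwall inequality, (9) and (15) give $\|e_N1_{\mathcal B}\|_2\le C\tau a\zeta$. Truncation cannot increase the error, so

$$E(\hat D_k-D_k)^2\le C(\tau_ka_k\zeta_k)^2.\tag{16}$$

For all sufficiently large $N$, only $b=h$ is admissible, and $\mathcal B$ does not depend on $N$. On $\mathcal B$ both recursions converge to the solutions of their differential equations. Fatou's lemma extends (16) to $N=\infty$.

*Step 5: summation.* Write

$$\hat x_N-x_N=\sum_{\text{active}}\nu_k(\hat D_k-D_k)\hat\phi_k+\sum_{\text{active}}\nu_kD_k(\hat\phi_k-\phi_k)-\sum_{\text{inactive}}\nu_kD_k\phi_k ,$$

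and note that $R_{n,N}=\sum_k(\nu_k\tau_ka_k\zeta_k)^2$. The first sum has mean squared norm at most $CR_{n,N}$, by orthonormality and (16). So does the third, since $|D_k|\le\tau_ka_k$ and $\zeta_k\ge c$ for inactive $k$.

By (10) and the Minkowski and Cauchy–Schwarz inequalities, the mean squared norm of the second sum is at most

$$C\Big(\sum_ka_k^2k^{2\alpha+2}\Big)\sum_{\text{active}}\frac{\nu_k^2\tau_k^2}{n}\le CR_{n,N}.$$

Here we used $\beta>\alpha+3/2$ and $n^{-1/2}\le Ca_k\zeta_k$. ∎

*Proof of (7).* For each $k$ with $a_k>0$, we construct a perturbation $\Psi$, allowed in $\mathcal N(\Omega)$, that has $\int\Psi^2\le C/n$ and changes $D$ by at least $c\tau a\zeta$. By reflection about $z_0$ we may assume $g'(z_0)\ge0$, so that the $z_j$ are nondecreasing. Let $N$ be finite.

Let $z_j^*$ be the path for $g+\Psi$. The mean value theorem gives

$$z_{j+1}^*-z_{j+1}=(1+\eta\vartheta_j)(z_j^*-z_j)+\eta\Psi'(z_j),\qquad|\vartheta_j|\le a .$$

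As $1-\eta a\ge e^{-2\eta a}$, whenever all $\Psi'(z_j)$ are nonnegative we have

$$z_N^*-z_N\ge e^{-2A}\,\eta\sum_{j<N}\Psi'(z_j).\tag{17}$$

First, take a smooth compactly supported $\psi_1$ with $\psi_1'\ge0$ on $[0,\infty)$ and $\psi_1'\ge1$ on $[0,1]$. Put

$$\Psi(z)=c_0ah^s\psi_1\{(z-z_0)/h\}.$$

For a small constant $c_0$ this perturbation is allowed, and $\int\Psi^2\le Ca^2h^{2s+1}\le C/n$. By (8), the number of $j<N$ with $z_j\in[z_0,z_0+h]$ is at least $c\min(N,h/\ell)=cNh/d$. Hence (17) is at least $c\tau ah^s/d$. Since $\Psi$ does not depend on $N$, the bound also holds for $N=\infty$. This suffices if $N=\infty$, or if $\tau v\le h$, because then $\zeta\le2h^s/d$.

Second, suppose that $\tau v>h$, so that $\ell=d/N$, and let $b=\min(u,\ell)$. Take a smooth $\psi_2$ with $\psi_2'(0)=1$, and put

$$\Psi(z)=c_0ab^s\sum_{j<N}\psi_2\{(z-z_j)/b\}.$$

By (8), we can fix the support of $\psi_2$ so small that the summands have disjoint supports. This perturbation is allowed for small $c_0$, and

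$$\int\Psi^2\le Ca^2Nu^{2s+1}=Ca^2h^{2s+1}\le C/n .$$

Now (17) is at least $c\tau ab^{s-1}$. The better of the two perturbations changes $D$ by at least $c\tau a\zeta$.

Consider the $2^m$ operators obtained by including or omitting $\Psi_k$ for each $k\le m$, with $\Psi_k=0$ if $a_k=0$. If two of them differ only in component $k$, the Kullback–Leibler divergence between their sample laws is $nE\Psi_k^2(Z_k)/\sigma^2\le C$. When the divergence is at most $C$, the two error probabilities of any test sum to at least $e^{-C}/2$ (Tsybakov, 2009, Ch. 2). Moreover,

$$\|\tilde x-x_N\|^2\ge\sum_{k\le m}(\langle\tilde x-x,\phi_k\rangle-\nu_kD_k)^2,$$

and $D_k$ depends only on component $k$. Averaging over the operators and applying the testing bound to each coordinate, as in Assouad's lemma, bounds the maximal risk below by $c\sum_{k\le m}(\nu_k\tau_ka_k\zeta_k)^2$. Letting $m\to\infty$ proves (7).

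Finally, on $\mathcal N(\Omega)$ the quantity $\tau_kv_k$ changes by at most $Ah_k^{s-1}\le Ah_k$. Thus $d_k$, and with it $\zeta_k$, changes by at most a constant factor. ∎

### A3. Proofs of the results in Section 4

*Proof of Corollary 1.* For $k\le K$, $h_k\asymp n^{-1/(2s+1)}$. If $v_k>0$, then $d_k\asymp1$, so

$$\zeta_k\asymp n^{-s/(2s+1)}+\big[\min\{(nN)^{-1/(2s+1)},N^{-1}\}\big]^{s-1}.$$

Comparing the three quantities gives the stated regimes. If $v_k=0$, then $d_k=h_k$ and $\zeta_k\asymp h_k^{s-1}$. In all cases $\zeta_k\le2h_k^{s-1}$. ∎

*Proof of Corollary 2.* For $N=1$, $\zeta_k\asymp h_k^{s-1}$. The $k$th term of (5) is then bounded by a multiple of

$$k^{\alpha-6\beta/(2s+1)}n^{-2(s-1)/(2s+1)},\tag{18}$$

and has this exact order for active $k$. The condition on $\beta$ makes (18) summable, which gives $R_{n,1}$.

For $N=\infty$, the distance $\tau_kv_k\asymp k^{\alpha-\beta}$ has the order of $h_k$ at

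$$k_*=n^{1/\{(2s+3)\beta-(2s+1)\alpha\}}.$$

For $k\le k_*$, the $k$th term of (5) has order $k^{-\alpha}h_k^{2s}$, which increases as a power of $k$. For $k>k_*$ it is bounded by a multiple of (18), and the two expressions have the same order at $k_*$. Hence

$$R_{n,\infty}\asymp k_*^{1-\alpha}\,k_*^{2s(\alpha-\beta)}=n^{-\gamma}.$$

The lower inequality for $\gamma$ is equivalent to $6\beta>(\alpha+1)(2s+1)$. The upper one is equivalent to $(2s-3)\alpha+2s+3>0$. ∎

*Proof of Proposition 1.* Let $e$ be a unit vector in the span of $\phi_1$ and $\phi_2$ that is orthogonal to the slope of $\Omega_0$. For a small constant $c_0$, put

$$\Omega_1(y)=\Omega_0(y)+c_0h^s\psi_2(\langle y-x,e\rangle/h).$$

The derivative bounds then hold. Under $\Omega_0$, the coordinate $t_j=\langle x_j-x,e\rangle$ remains zero. Under $\Omega_1$ it satisfies

$$t_0=0,\qquad t_{j+1}=t_j+(\rho/N)c_0h^{s-1}\psi_2'(t_j/h).$$

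The argument for (8) gives $t_N\ge c\rho h^{s-1}$ uniformly in $N$, and hence also for $N=\infty$. Since $\langle X,e\rangle$ has a bounded density, the divergence between the two sample laws is at most $Cnh^{2s+1}=C$. The testing bound used above completes the proof. ∎

## REFERENCES

ARIAS-CASTRO, E., MASON, D. & PELLETIER, B. (2016). On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *Journal of Machine Learning Research* **17**(43), 1–28.

BOSQ, D. (2000). *Linear Processes in Function Spaces*. New York: Springer.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. & WASSERMAN, L. (2009). On the path density of a gradient field. *The Annals of Statistics* **37**, 3236–3271.

HALL, P. & HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

HALL, P., MÜLLER, H.-G. & YAO, F. (2009). Estimation of functional derivatives. *The Annals of Statistics* **37**, 3307–3329.

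HÄRDLE, W. & STOKER, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association* **84**, 986–995.

KIRKPATRICK, M. & HECKMAN, N. (1989). A quantitative genetic model for growth, shape, reaction norms, and other infinite-dimensional characters. *Journal of Mathematical Biology* **27**, 429–450.

KOLTCHINSKII, V., SAKHANENKO, L. & CAI, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing. *The Annals of Statistics* **35**, 1576–1607.

MÜLLER, H.-G. & YAO, F. (2008). Functional additive models. *Journal of the American Statistical Association* **103**, 1534–1544.

MÜLLER, H.-G. & YAO, F. (2010). Additive modelling of functional gradients. *Biometrika* **97**, 791–805.

QIAO, W. & POLONIK, W. (2016). Theoretical analysis of nonparametric filament estimation. *The Annals of Statistics* **44**, 1269–1297.

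SAKHANENKO, L. (2010). Lower bounds for accuracy of estimation in diffusion tensor imaging. *Theory of Probability and Its Applications* **54**, 168–177.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *The Annals of Statistics* **8**, 1348–1360.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
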